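\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\wh}{\widehat}
\newcommand{\mc}{\mathcal}
\newcommand{\Pnom}{\wh{\mathbb{P}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Let}{\triangleq}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\title{A Short Proof of the Reformulation of Distributionally Robust\\ Parametric Maximum Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation in a regular exponential family when an adversary may perturb both the covariate distribution and the conditional distributions within Kullback-Leibler balls. Nguyen, Zhang, Blanchet and Georghiou showed that this min-max problem equals a finite-dimensional minimization problem, which is convex for generalized linear models. We give a short, self-contained proof of their theorem. A nearly worst-case distribution is found by minimizing a coercive function of one real variable, and the same argument serves for the marginal and for the conditionals. The proof uses no duality theorem, minimax theorem or mean parametrization, and it treats all radii at once.
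\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sect:intro}

Suppose that, given a covariate $X = x$, a response $Y$ has the distribution $f(\cdot \,|\, \lambda(w_0, x))$, where the map $\lambda$ is known and the weight $w_0 \in \mc W$ must be estimated. Here
\[
    f(y | \theta) = h(y) \exp\big( \inner{\theta}{T(y)} - \Psi(\theta) \big),
    \qquad
    \Psi(\theta) = \log \int h(y) \exp\big( \inner{\theta}{T(y)} \big)\, \nu(\mathrm{d} y),
\]
is an exponential family of densities with respect to a measure $\nu$. The family is assumed to be regular, so that $\Theta = \{\theta \in \R^p : \Psi(\theta) < \infty\}$ is open, and $\lambda$ takes values in $\Theta$. Maximum likelihood estimation (MLE) minimizes the sample average of the log-loss
\[
    \ell_\lambda(x, y, w) = \Psi(\lambda(w, x)) - \inner{T(y)}{\lambda(w, x)}.
\]
To guard against overfitting, Nguyen, Zhang, Blanchet and Georghiou~\cite{nzbg} solve instead
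\begin{equation} \label{eq:dro}
    \inf_{w \in \mc W}~\sup_{\QQ \in \BB(\Pnom)} \EE_{\QQ}\big[ \ell_\lambda(X, Y, w) \big],
\end{equation}
where $\BB(\Pnom)$ is a Kullback-Leibler (KL) neighborhood of a nominal distribution $\Pnom$, restricted to distributions whose conditionals stay in the exponential family.

Their main theorem~\cite[Theorem~3.3]{nzbg} turns~\eqref{eq:dro} into one finite-dimensional minimization problem. Its proof, the only one we know of, has two separate parts. For the marginal distribution, it enlarges the radius to create a Slater point, applies strong duality twice, removes the enlargement by Berge's maximum theorem and a semicontinuity lemma, and then invokes Sion's minimax theorem. For the conditional distributions, it passes to mean parameters by the theory of Legendre functions, applies strong duality again, and checks the cases of a zero radius and a zero parameter separately.

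For a \emph{non}parametric KL ball, the worst-case expectation of a loss with cumulant generating function $K$ is given by the classical formula $\inf_{s > 0} (r + K(s))/s$, where $r$ is the radius; see~\cite{ahmadi, hu} and~\cite[Proposition~6.12]{kuhn}. Apart from convex duality, the usual way to this formula is to tilt the nominal distribution exponentially until its divergence equals $r$, as in~\cite[Sections~4--5]{breuer} and~\cite[Theorem~2]{gourgoulias}. These arguments are the closest to ours, and the same tilts describe the worst case in~\cite[Theorem~4.5]{nzbg}. However, the equation for the tilt need not have a root. One must then determine the range of the divergence along the tilts and treat the remaining radii separately, using in~\cite[Section~5]{breuer} distributions outside the exponential family, which~\eqref{eq:dro} does not admit. For Wasserstein balls of positive radius, a short duality proof~\cite{zhang} rests on the concavity of the worst-case loss in the radius. In our setting this concavity would need its own proof, since an exponential family is in general not closed under mixtures.

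\textbf{Contributions.} We reprove~\cite[Theorem~3.3]{nzbg} at full strength. The simplification comes from two observations.
\begin{itemize}
\item It is unnecessary to find a tilt on the boundary of the ball. For any level $u$ strictly below the claimed value, the function $r + K(s) - us$ is nonnegative and coercive on $s \ge 0$. At its minimizer, the first-order condition says that the tilt lies in the ball and has expected loss at least $u$. Zero radii, large radii and constant losses need no separate treatment.
\item The constraint on the marginal distribution is itself a KL ball, centered at an unnormalized measure. One lemma therefore covers both parts of the problem.
\end{itemize}
The equivalence uses only Fatou's lemma, differentiation under the integral sign, the nonnegativity of the KL divergence and calculus in one variable. No result of~\cite{nzbg} is used.

\textbf{Technical notations.} We write $\R_+ = [0, \infty)$ and $\R_{++} = (0, \infty)$, and $\delta_x$ is the point mass at $x$. Inequalities between vectors hold componentwise, and $\sup \emptyset = -\infty$. By its definition, $\Psi$ equals $+\infty$ outside $\Theta$. The proofs are in Appendix~\ref{sect:proofs}.

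%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Parametric Ambiguity Set}
\label{sect:set}

This section recalls the model of~\cite{nzbg}. We allow the second argument of the divergence to be unnormalized.

\begin{definition}[Kullback-Leibler divergence]
    For a probability measure $\QQ$ and a finite nonzero measure $\mu$, let $\KL(\QQ \parallel \mu) \Let \EE_{\QQ}[\log(\mathrm{d}\QQ / \mathrm{d}\mu)]$ if $\QQ \ll \mu$, and $\KL(\QQ \parallel \mu) \Let +\infty$ otherwise.
\end{definition}

By Jensen's inequality, the divergence is nonnegative when $\mu$ is a probability measure.

Fix distinct covariates $\wh x_1, \ldots, \wh x_C$, a probability vector $\wh p \in \R_+^C$ and parameters $\wh\theta_1, \ldots, \wh\theta_C \in \Theta$. They determine the nominal distribution $\Pnom = \sum_{c} \wh p_c\, \delta_{\wh x_c} \otimes f(\cdot | \wh\theta_c)$. Given radii $\eps \in \R_+$ and $\rho \in \R_+^C$, the admissible marginals and conditionals are
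\begin{align*}
    \mc Q &\Let \Big\{ q \in \R_+^C : \textstyle\sum_{c} q_c = 1,~ \KL(q \parallel \wh p) + \sum_{c} q_c \rho_c \le \eps \Big\}, \\
    \BB_c &\Let \Big\{ f(\cdot | \theta) : \theta \in \Theta,~ \KL\big( f(\cdot | \theta) \parallel f(\cdot | \wh\theta_c) \big) \le \rho_c \Big\}.
\end{align*}
A marginal with finite divergence from the nominal marginal is supported on the points $\wh x_c$. The ambiguity set of~\cite[Section~2]{nzbg} is therefore
\begin{equation} \label{eq:B}
    \BB(\Pnom) = \Big\{ \textstyle\sum_{c=1}^C q_c\, \delta_{\wh x_c} \otimes \QQ_c ~:~ q \in \mc Q,~ \QQ_c \in \BB_c ~~ \forall c \Big\}.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Tractable Reformulation by Tilting}
\label{sect:refor}

We first compute the worst-case expectation over a KL ball within any family that contains the exponential tilts of its center. For a finite nonzero measure $\mu$ and a real measurable function $g$, define
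\[
    K(s) \Let \log \int e^{s g}\, \mathrm{d}\mu, \qquad
    I \Let \{ s \in \R : K(s) < \infty \}, \qquad
    \mathrm{d}\mu_s \Let e^{s g - K(s)}\, \mathrm{d}\mu \quad (s \in I).
\]
Note that $0 \in I$ and that each tilt $\mu_s$ is a probability measure.

\begin{lemma}[Worst case over a family containing the tilts] \label{lemma:tilt}
    Suppose that $I$ is open. Let $\mc F$ be a set of probability measures under which $g$ is integrable, with $\mu_s \in \mc F$ for all $s \in I$. Then, for every $r \in \R$,
    \begin{equation} \label{eq:tilt}
        \sup\big\{ \EE_{\QQ}[g] : \QQ \in \mc F,~ \KL(\QQ \parallel \mu) \le r \big\}
        = \inf_{s > 0}~\frac{r + K(s)}{s}.
    \end{equation}
\end{lemma}

The family $\mc F$ need not be convex, and neither side of~\eqref{eq:tilt} need be attained. The ingredients of the proof are classical. The inequality ``$\le$'' is the easy half of the Donsker-Varadhan formula. Replacing a ratio by a difference is Dinkelbach's device~\cite{dinkelbach}, and tilting to a prescribed mean is Cram\'er's change of measure~\cite[Section~2.2]{dembo}. The link between the two problems is also known: the right side of~\eqref{eq:tilt} inverts the Legendre transform of $K$; see~\cite[Lemma~2.4]{boucheron} and~\cite[Section~4 and Remark~1]{breuer}. What shortens the proof is that, for a level below this infimum, the definition of the infimum already gives both the existence of the tilt and its feasibility.

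The next two propositions are instances of Lemma~\ref{lemma:tilt}. They correspond to Lemma~B.1 and Proposition~3.2 of~\cite{nzbg}. For $\beta, \gamma_c > 0$, write
\begin{align*}
    J(\alpha, \beta, t) &\Let \alpha + \beta \eps + \beta \textstyle\sum_{c=1}^C \wh p_c \exp\big( \beta^{-1}(t_c - \alpha) - \rho_c - 1 \big), \\
    G_c(w, \gamma_c) &\Let \gamma_c \big( \rho_c - \Psi(\wh\theta_c) \big) + \gamma_c \Psi\big( \wh\theta_c - \gamma_c^{-1} \lambda(w, \wh x_c) \big) + \Psi\big( \lambda(w, \wh x_c) \big).
\end{align*}

\begin{proposition}[Worst case over the marginal] \label{prop:marginal}
    For every $t \in \R^C$,
    \[
        \sup_{q \in \mc Q}~q^\top t = \inf_{\alpha \in \R,\, \beta > 0} J(\alpha, \beta, t).
    \]
\end{proposition}

\begin{proposition}[Worst case over a conditional] \label{prop:conditional}
    For every $w \in \mc W$ and every $c$,
    \begin{equation} \label{eq:conditional}
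        \sup_{\QQ_c \in \BB_c} \EE_{\QQ_c}\big[ \ell_\lambda(\wh x_c, Y, w) \big] = \inf_{\gamma_c > 0} G_c(w, \gamma_c),
    \end{equation}
    and this value is finite.
\end{proposition}

Substituting the second formula into the first gives the main theorem.

\begin{theorem}[Distributionally robust MLE reformulation; {\cite[Theorem~3.3]{nzbg}}] \label{thm:main}
    For all $\eps \in \R_+$ and $\rho \in \R_+^C$, problem~\eqref{eq:dro} is equivalent to
    \begin{equation} \label{eq:refor}
    \begin{array}{cl}
        \inf & J(\alpha, \beta, t) \\
        \mathrm{s.t.} & w \in \mc W,\; \alpha \in \R,\; \beta \in \R_{++},\; \gamma \in \R_{++}^C,\; t \in \R^C \\
        & G_c(w, \gamma_c) \le t_c \quad \forall c = 1, \ldots, C.
    \end{array}
    \end{equation}
    More precisely, for each fixed $w \in \mc W$, the supremum in~\eqref{eq:dro} equals the infimum in~\eqref{eq:refor} over $(\alpha, \beta, \gamma, t)$. If $\mc W$ is convex and $\lambda$ is affine in $w$, in particular if $\lambda(w, x) = w^\top x$, then~\eqref{eq:refor} is a convex problem.
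\end{theorem}

The condition $\sum_c \wh p_c \rho_c \le \eps$, which supplies the Slater point in the original proof, is not needed. Two examples clarify the statement; neither is used in the proof.

\begin{example}[The worst case need not be attained]
    Take the Bernoulli family with $T(y) = y$, and let $C = 1$, $\wh\theta_1 = 0$, $\lambda(w, \wh x_1) = -1$ and $\eps = \rho_1 = \log 2$. Every member of the family lies in $\BB_1$, so the feasible means fill the open interval $(0, 1)$. The expected loss $\Psi(-1) + \EE[Y]$ has no maximizer. For this reason~\eqref{eq:dro} has a supremum where~\cite{nzbg} writes a maximum. The example also shows that the compactness of the feasible means, asserted in~\cite[Lemma~B.4]{nzbg}, can fail for large radii.
\end{example}

\begin{example}[Regularity cannot be dropped]
    Let $\nu$ be the Lebesgue measure on $\R_+$, $T(y) = y$ and $h(y) = e^{-y} (1 + y)^{-3}$. Then $\Theta = (-\infty, 1]$ is not open. Take $\wh\theta_c = 0$ and $\lambda(w, \wh x_c) = -1$. The mean of $f(\cdot | \theta)$ increases with $\theta$ and equals $1$ at $\theta = 1$, so the left side of~\eqref{eq:conditional} is at most $\Psi(-1) + 1$. On the other hand, $G_c(w, \gamma_c)$ is finite only for $\gamma_c \ge 1$, and $\Psi$ is increasing, so the right side is at least $\Psi(-1) + \rho_c$. Thus~\eqref{eq:conditional} fails for $\rho_c > 1$. In particular, the theorem does not follow from the nonparametric formula alone.
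\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs of Section~\ref{sect:refor}}
\label{sect:proofs}

We use two standard properties of $K$. It is lower semicontinuous on $\R$, by Fatou's lemma. At an interior point $s$ of $I$ it is differentiable with $K'(s) = \EE_{\mu_s}[g]$, because for small $\eta > 0$ the integrable function $\eta^{-1} (e^{(s - 2\eta) g} + e^{(s + 2\eta) g})$ dominates $|g| e^{s' g}$ whenever $|s' - s| \le \eta$.

\begin{proof}[Proof of Lemma~\ref{lemma:tilt}]
    Let $d$ be the right side of~\eqref{eq:tilt}. Since $I$ is a neighborhood of $0$, we have $d < \infty$. For $\QQ \in \mc F$ and $s \in I$, the definition of $\mu_s$ gives
    \begin{equation} \label{eq:identity}
        \KL(\QQ \parallel \mu) = \KL(\QQ \parallel \mu_s) + s\, \EE_{\QQ}[g] - K(s).
    \end{equation}
    As $\KL(\QQ \parallel \mu_s) \ge 0$, every feasible $\QQ$ satisfies $s\, \EE_{\QQ}[g] \le r + K(s)$. Hence the supremum is at most $d$.

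    Conversely, for each real $u < d$ we exhibit a feasible tilt with mean at least $u$. The definition of $d$ gives
    \[
        \varphi(s) \Let r + K(s) - u s \;\ge\; (d - u) s \;\ge\; 0
    \]
    for $s > 0$, and by continuity also for $s = 0$. Thus $\varphi$ tends to $+\infty$ as $s \to \infty$. Being lower semicontinuous and finite at $0$, it attains its minimum over $\R_+$ at some $s \in I$. Because $I$ is open, the first-order conditions $K'(s) \ge u$ and $s K'(s) = s u$ hold there. Taking $\QQ = \mu_s$ in~\eqref{eq:identity}, we obtain
    \[
        \KL(\mu_s \parallel \mu) = s u - K(s) = r - \varphi(s) \le r,
        \qquad \text{while} \qquad
        \EE_{\mu_s}[g] = K'(s) \ge u. \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:marginal}]
    On $\{1, \ldots, C\}$, let $\mu$ have masses $\wh p_c e^{-\rho_c}$, let $g(c) = t_c$, and let $\mc F$ consist of all probability vectors. Then $I = \R$ and $\mc Q = \{ q \in \mc F : \KL(q \parallel \mu) \le \eps \}$. Since $e^{z - 1} \ge z$ with equality at $z = 1$,
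    \[
        \min_{\alpha \in \R} J(\alpha, \beta, t)
        = \min_{\alpha \in \R} \big\{ \alpha + \beta \eps + \beta e^{K(1/\beta) - \alpha/\beta - 1} \big\}
        = \beta \big( \eps + K(1/\beta) \big).
    \]
    The claim is now~\eqref{eq:tilt} with $r = \eps$ and $s = 1/\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conditional}]
    Put $\lambda_c = \lambda(w, \wh x_c)$. Let $\mu = f(\cdot | \wh\theta_c)$, $g = \Psi(\lambda_c) - \inner{T}{\lambda_c}$ and $\mc F = \{ f(\cdot | \theta) : \theta \in \Theta \}$. Since $\Theta$ is open, $T$ has exponential moments near the origin under each member of $\mc F$, so $g$ is integrable. The form of the density gives
    \[
        K(s) = \Psi(\wh\theta_c - s \lambda_c) - \Psi(\wh\theta_c) + s \Psi(\lambda_c),
        \qquad
        \mu_s = f(\cdot \,|\, \wh\theta_c - s \lambda_c) \in \mc F \quad (s \in I),
    \]
    and $I = \{ s : \wh\theta_c - s \lambda_c \in \Theta \}$ is open. So~\eqref{eq:conditional} is~\eqref{eq:tilt} with $r = \rho_c$ and $s = 1/\gamma_c$. The value is finite because $\mu \in \BB_c$ and $G_c(w, \gamma_c) < \infty$ for large $\gamma_c$.
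\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Fix $w$, and let $v_c \in \R$ be the value of~\eqref{eq:conditional}. In~\eqref{eq:B}, the vector $q \ge 0$ and the conditionals are chosen independently of one another. With Proposition~\ref{prop:marginal}, this gives
    \[
        \sup_{\QQ \in \BB(\Pnom)} \EE_{\QQ}\big[ \ell_\lambda(X, Y, w) \big]
        = \sup_{q \in \mc Q}~q^\top v
        = \inf_{\alpha \in \R,\, \beta > 0} J(\alpha, \beta, v).
    \]
    Since $v_c = \inf_{\gamma_c > 0} G_c(w, \gamma_c)$, every feasible $t$ in~\eqref{eq:refor} satisfies $t \ge v$, and every $t > v$ is feasible for some $\gamma$. As $J$ is continuous and nondecreasing in $t$, its infimum over the feasible pairs $(\gamma, t)$ is $J(\alpha, \beta, v)$. This proves the equivalence.

    For convexity, recall that if $\psi : \R^k \to (-\infty, +\infty]$ is convex, then so is its perspective $(z, b) \mapsto b\, \psi(z/b)$ on $\R^k \times \R_{++}$~\cite[Section~3.2.6]{boyd}. Up to linear terms, $J$ is a nonnegative combination of perspectives of $\exp$, evaluated at $(t_c - \alpha, \beta)$, so $J$ is convex. The function $\Psi$ is convex by H\"older's inequality. Up to a linear term, $G_c$ is the sum of $\Psi(z)$ and the perspective $\gamma_c \Psi(\wh\theta_c - z/\gamma_c)$, evaluated at $z = \lambda(w, \wh x_c)$. Hence $G_c$ is convex when $\lambda$ is affine in $w$, and~\eqref{eq:refor} is convex if $\mc W$ is convex as well.
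\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{ahmadi}
A.~Ahmadi-Javid.
\newblock Entropic value-at-risk: A new coherent risk measure.
\newblock \emph{Journal of Optimization Theory and Applications}, 155:1105--1123, 2012.

\bibitem{boucheron}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem{boyd}
S.~Boyd and L.~Vandenberghe.
\newblock \emph{Convex Optimization}.
\newblock Cambridge University Press, 2004.

\bibitem{breuer}
T.~Breuer and I.~Csisz\'ar.
\newblock Measuring distribution model risk.
\newblock arXiv:1301.4832, 2013.

\bibitem{dembo}
A.~Dembo and O.~Zeitouni.
\newblock \emph{Large Deviations Techniques and Applications}.
\newblock Springer, second edition, 1998.

\bibitem{dinkelbach}
W.~Dinkelbach.
\newblock On nonlinear fractional programming.
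\newblock \emph{Management Science}, 13(7):492--498, 1967.

\bibitem{gourgoulias}
K.~Gourgoulias, M.~A. Katsoulakis, L.~Rey-Bellet, and J.~Wang.
\newblock How biased is your model? Concentration inequalities, information and model bias.
\newblock arXiv:1706.10260, 2017.

\bibitem{hu}
Z.~Hu and L.~J. Hong.
\newblock Kullback-Leibler divergence constrained distributionally robust optimization.
\newblock \emph{Optimization Online}, 2013.

\bibitem{kuhn}
D.~Kuhn, S.~Shafiee, and W.~Wiesemann.
\newblock Distributionally robust optimization.
\newblock arXiv:2411.02549, 2024.

\bibitem{nzbg}
V.~A. Nguyen, X.~Zhang, J.~Blanchet, and A.~Georghiou.
\newblock Distributionally robust parametric maximum likelihood estimation.
\newblock arXiv:2010.05321, 2020.

\bibitem{zhang}
L.~Zhang, J.~Yang, and R.~Gao.
\newblock A simple and general duality proof for Wasserstein distributionally robust optimization.
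\newblock arXiv:2205.00362, 2022.

\end{thebibliography}

\end{document}
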